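# A short proof of the conditional exponential limit for uniform spacings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Density estimation by the multiscale local polynomial transform (MLPT) rests on a limit theorem of Jansen: a rescaled uniform spacing, conditioned on a smoothly weighted average of its end points, is asymptotically exponential. This paper replaces the original proof, a uniform version of Laplace's method, by one rescaling and dominated convergence. The new proof needs less smoothness and gives convergence in total variation. For central spacings, the convergence is locally uniform in the conditioning value. It is uniform on the whole unit interval if the weight stays away from zero near the left end and away from one near the right end. Non-central spacings are covered under a similar bound on the weight. Two counterexamples show that the original statement fails in these boundary cases if no condition is added.

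**Keywords:** spacings, order statistics, conditional distribution, total variation, density estimation

## 1 Introduction

This paper gives a short proof of the limit theorem behind the MLPT density estimator of Jansen [2023]. That estimator is a regression of the spacings of a sample on their locations. Since the locations are random, the regression model needs the distribution of a spacing *given* its location. This is the subject of Jansen's Proposition 2. It is the result with the longest proof in that paper (Appendices B and C), and it is taken here as the main theorem. The approximation bound labelled Theorem 1 there is also proved below, but by a classical argument, for which no simplification is claimed.

Earlier work on the limit follows two lines. The first is unconditional. Exponential limits for spacings are classical [Pyke, 1965]. Nagaraja et al. [2015, Section 3.2] prove that a central order statistic and its neighbouring spacings are asymptotically independent. They split off factors of the form $(1-x/n)^n$ from the joint density and take pointwise limits. Convergence of densities yields convergence in total variation [Scheffé, 1947]. These results concern typical locations, within $\mathcal O(n^{-1/2})$ of the population quantile. They do not give the conditional distribution at other locations, where the limit has a different rate.

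The second line is the conditional analysis of Jansen [2023], the only earlier proof of the full statement known to us. It expands the log-density, differentiates it along the implicit definition of the location, and applies a purpose-built Laplace lemma with five hypotheses. Uniformity is then checked factor by factor.

The present proof takes its change of variables from Jansen and its passage to the limit from the first line of work. The simplification lies in measuring the spacing at location $v$ in units of $v(1-v)/(n+1)$. In these units, the conditional density has no singularity at $v=0$ or $v=1$, and $1-x\le e^{-x}$ bounds it by a single exponential function. Dominated convergence then does the work of the Laplace lemma, and compactness of $[0,1]$ gives the uniformity.

**Section 2** states the theorem and explains, in **Subsection 2.3**, where the original statement has to be corrected. **Section 3** treats the two other results that support the estimator. The complete proof of the main theorem is in **Appendix A**.

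## 2 The conditional distribution of a uniform spacing

### 2.1 The location of a spacing

Let $U_{(n;1)}<\dots<U_{(n;n)}$ be the ordered first $n$ terms of an iid uniform sequence on $[0,1]$. Let $i=i(n)\in\{2,\dots,n\}$ with $i/n\to\rho\in[0,1]$, and write
$$U=U_{(n;i-1)},\qquad \Delta=U_{(n;i)}-U_{(n;i-1)}.$$
The pair $(U,\Delta)$ takes values in the triangle $T=\{(u,t):u>0,\ t>0,\ u+t<1\}$. The location $V$ of the spacing is defined by
$$V=U+\alpha(\Delta,V)\,\Delta. \tag{1}$$
The weight $\alpha$ is a Borel function on a Borel set $D\subset[0,1]^2$ containing $\{0\}\times[0,1]$. We assume the following.

*(B1) The weight takes values in $[0,1]$, the sections $D_t=\{v:(t,v)\in D\}$ are intervals, and for each $(u,t)\in T$ the equation $v=u+t\alpha(t,v)$ has exactly one solution in $D_t$.*

*(B2) The weight is jointly continuous at each point $(0,v)$ and differentiable in $v$. Moreover, $t|\partial_v\alpha(t,v)|\le\omega(t)$, where $\omega$ is bounded and $\omega(t)\to0$ as $t\to0$.*

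Assumption (B1) spells out that (1) defines a point inside the spacing and that $v$ can be used as a coordinate. The original proof uses both facts without listing them.

Assumption (B2) is weaker than the original hypotheses. These ask for a twice differentiable $\alpha$ with

- (P1) $|\partial_v\alpha(t,v)|\le A_0(t)$ for a Riemann integrable $A_0$, and
- (P2) $t\,\partial_t\alpha(t,v)\to0$ as $t\to0$.

A Riemann integrable function is bounded, so (P1) gives (B2) with $\omega(t)=t\sup A_0$. Remark 2 covers improper integrals. Neither (P2) nor any second derivative is needed.

### 2.2 The limit theorem

Define
$$m(t,v)=\rho\,(1-v)\,\alpha(t,v)+(1-\rho)\,v\,[1-\alpha(t,v)]$$
and
$$\lambda(v)=\frac{m(0,v)}{v(1-v)}=\frac{\rho}{v}\,\alpha(0,v)+\frac{1-\rho}{1-v}\,[1-\alpha(0,v)].$$
This is the rate $1/\mu(v)$ of Jansen [2023].

Let $K_n(v)$ be the distribution of $(n+1)\Delta$ given $V=v$, in the version obtained by normalising the joint density. Let $\mathrm{Exp}(\lambda)$ be the exponential distribution with rate $\lambda$. The total variation distance $d(P,P')=\sup_B|P(B)-P'(B)|$ dominates the uniform distance between distribution functions.

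**Theorem 1** *Assume (B1) and (B2). Let $I\subset(0,1)$ be a set for which there is a constant $c>0$ with*
$$m(t,v)\ge c\quad\text{for all }(t,v)\in D\text{ with }v\in I. \tag{2}$$
*Then*
$$\sup_{v\in I}\,d\big(K_n(v),\mathrm{Exp}(\lambda(v))\big)\to0\qquad\text{as }n\to\infty.$$

**Proof.** See Appendix A. □

For central spacings, condition (2) holds automatically on compact sets.

**Corollary 1** *Assume (B1) and (B2).*

*(a) If $0<\rho<1$, then $K_n(v)\to\mathrm{Exp}(\lambda(v))$ in total variation for every $v\in(0,1)$, uniformly on compact subsets. Moreover, $d(K_n(V),\mathrm{Exp}(1))\to0$ almost surely.*

*(b) Suppose in addition that, for some $\eta\in(0,1/2)$, we have $\alpha\ge\eta$ for $v\le\eta$ and $\alpha\le1-\eta$ for $v\ge1-\eta$. Then the convergence is uniform on $(0,1)$.*

*(c) Let $\eta\in(0,1/2)$. If $\rho=0$ and $\alpha\le1-\eta$, the convergence is uniform on $[\eta,1)$. If $\rho=1$ and $\alpha\ge\eta$, it is uniform on $(0,1-\eta]$.*

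**Proof.** The value $m(t,v)$ is a convex combination of $\rho(1-v)$ and $(1-\rho)v$, which gives (2) on compact sets in (a). By the Glivenko–Cantelli theorem, $V\to\rho$ almost surely. Since $\lambda$ is continuous and $\lambda(\rho)=1$, the last claim in (a) follows. In (b), we have $m\ge\min(\rho,1-\rho)\,\eta(1-\eta)$ on the two end intervals. In (c), we have $m\ge\eta^2$. □

**Remark 1** Part (b) covers midpoints and all constant weights in $(0,1)$. For $0<\rho<1$, the constant weights $0$ and $1$ also give uniform convergence on $(0,1)$. Indeed, by (3) below, the conditional distribution of $\Delta/(1-v)$, respectively $\Delta/v$, is then free of $v$.

### 2.3 The boundary cases

As printed, Jansen's Proposition 2 restricts neither $\rho$ nor the range of $v$ in its uniformity claim. In that generality it is false. Both examples below have smooth weights on $D=[0,1]^2$ and satisfy (B1), (P1) and (P2).

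**Example 1 (uniformity up to the end points).** Take $\rho=1/2$ and $\alpha(t,v)=t$, so that $V=U+\Delta^2$. Given $V=v\le(n+1)^{-2}$, we have $(n+1)\Delta\le1$ with probability one. As $\lambda(v)=1/[2(1-v)]\le1$, the limit gives this event probability at most $1-e^{-1}$. The set of such $v$ has positive probability for every $n$, so no version of the conditional distribution converges uniformly on $(0,1)$.

**Example 2 (non-central spacings).** Take $i=2$, and let $\alpha$ be a smooth function of $t$ alone, with $\alpha(0)=0$ and $\alpha(t)=1$ for $t\ge1/4$. Fix $v>1/4$. By (3) below, the conditional density of $\Delta$ is proportional to a function that is at most one and equals one on $[1/4,v)$. Hence
$$P\big((n+1)\Delta\le s\mid V=v\big)\le\frac{s}{(n+1)(v-1/4)}\to0,$$
whereas the stated limit is $\mathrm{Exp}(1/(1-v))$.

The extra conditions in Corollary 1(b) and (c) therefore cannot simply be omitted, whatever the method of proof.

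## 3 Use in MLPT density estimation

### 3.1 Function values as coefficients

The estimator uses function values as coefficients in a basis $\varphi_{j,k}$ attached to knots $x_{j,k}$. The justification is Jansen's Theorem 1, restated here with an explicit constant.

**Proposition 1** *Suppose that*

1. *$\sum_k x_{j,k}^q\,\varphi_{j,k}(x)=x^q$ for $q=0,\dots,\widetilde p-1$;*
2. *$|\varphi_{j,k}|\le M$;*
3. *$\varphi_{j,k}(x)=0$ for $|x-x_{j,k}|>h_j^*$;*
4. *at most $C$ knots lie within distance $h_j^*$ of any point.*

*Let $f$ satisfy $|f^{(\widetilde p)}|\le L$ on an interval containing $x$ and the knots within distance $h_j^*$ of $x$. Then*
$$\Big|\sum_k f(x_{j,k})\varphi_{j,k}(x)-f(x)\Big|\le\frac{CML}{\widetilde p\,!}\,(h_j^*)^{\widetilde p}.$$

**Proof.** Let $P$ be the Taylor polynomial of $f$ at $x$ of degree $\widetilde p-1$. By the first assumption, the error equals $\sum_k (f-P)(x_{j,k})\,\varphi_{j,k}(x)$. This sum has at most $C$ nonzero terms, each of size at most $ML(h_j^*)^{\widetilde p}/\widetilde p\,!$. □

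This is the standard argument for local polynomial reproduction [Wendland, 2005, Chapter 3], and it is also Jansen's. The third assumption centres each support at its knot, as the original proof does. A bound on the diameter of the supports alone would not suffice, since for $\widetilde p=1$ it would allow the basis functions to be permuted freely.

### 3.2 Mean value points as covariates

Let $X_{(n;1)}<\dots<X_{(n;n)}$ be the ordered first $n$ terms of an iid sequence with density $f_X$ and distribution function $F_X$. Set $U_{(n;k)}=F_X(X_{(n;k)})$ and $\Delta X=X_{(n;i)}-X_{(n;i-1)}$. Let $\overline\xi$ be any measurable choice of a point in $[X_{(n;i-1)},X_{(n;i)}]$ with $f_X(\overline\xi)\,\Delta X=\Delta$. The next result is Jansen's Corollary 1, under a non-degeneracy condition.

**Corollary 2** *Let $f_X$ be continuously differentiable on an open interval carrying all its mass. Let $0<\rho<1$ and $F_X(x_\rho)=\rho$, with $f_X(x_\rho)>0$ and $f_X'(x_\rho)\ne0$. Then, almost surely, the distribution of $(n+1)f_X(\overline\xi)\,\Delta X$ given $\overline\xi$ converges in total variation to $\mathrm{Exp}(1)$.*

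**Proof.** See Appendix B. □

The condition on $f_X'$ is absent from the original statement, although the original proof divides by $f_X'$. Some condition is needed. For the uniform density, every point of the spacing is a mean value point. Choose $\overline\xi$ rational if $(n+1)\Delta\le1$ and irrational otherwise. The conditional probability of $(n+1)\Delta\le1$ is then always zero or one.

## 4 Concluding discussion and outlook

After rescaling, the conditional limit follows from $(1-x/n)^n\to e^{-x}$ and $1-x\le e^{-x}$. The smoothness of the weight is needed only to make the Jacobian bounded and asymptotically one, and to identify the rate.

Condition (2) is sufficient but, as Remark 1 shows, not necessary. A characterisation of the weights that give uniform convergence on $(0,1)$ is not attempted here. Neither is an analysis of mean value points at isolated zeros of $f_X'$.

## Appendices

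## A Proof of Theorem 1

Throughout, $\alpha$ stands for $\alpha(t,v)$.

**The density.** The pair $(U,\Delta)$ has density proportional to $u^{i-2}(1-u-t)^{n-i}$ on $T$ [David and Nagaraja, 2003, Chapter 2]. For fixed $t$, substitute $u=v-t\alpha$, which is differentiable and one-to-one by (B1) and (B2). The density of $(\Delta,V)$ is then proportional to
$$(v-t\alpha)^{i-2}\,\big(1-v-t(1-\alpha)\big)^{n-i}\,|1-t\,\partial_v\alpha| \tag{3}$$
on $R=\{(t,v)\in D:(v-t\alpha,t)\in T\}$, and it vanishes elsewhere.

The set $R$ contains all $(t,v)$ with $0<t<\min(v,1-v)$. Indeed, the interval $D_t$ meets $[u,u+t]$ for every $u\in(0,1-t)$, so it contains $(t,1-t)$. For $v$ in that range, $0<v-t\alpha<1-t$.

Put $t=\kappa s$ with $\kappa=v(1-v)/(n+1)$, and divide (3) by $v^{i-2}(1-v)^{n-i}$. Given $V=v$, the variable $S=\Delta/\kappa$ has density proportional to
$$w_n(s,v)=\Big(1-\frac{s(1-v)\alpha}{n+1}\Big)^{i-2}\Big(1-\frac{sv(1-\alpha)}{n+1}\Big)^{n-i}\,|1-t\,\partial_v\alpha|\;\mathbf 1_R(t,v). \tag{4}$$

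**The bound.** On $R$, both bases in (4) are positive. By $1-x\le e^{-x}$, the product of the two powers is at most
$$\exp\Big\{-s\Big[\frac{i-2}{n+1}(1-v)\alpha+\frac{n-i}{n+1}\,v(1-\alpha)\Big]\Big\}.$$
The expression in square brackets differs from $m(t,v)$ by $o(1)$, uniformly on $D$. By (2), for all large $n$, all $v\in I$ and all $s>0$,
$$w_n(s,v)\le(1+\sup\omega)\,e^{-cs/2}. \tag{5}$$

**The limit.** By compactness of $[0,1]$, it suffices to prove convergence along every (sub)sequence $v_n\in I$ that has a limit $v^*\in[0,1]$.

Fix $s>0$. Then $t\to0$, and $(t,v_n)\in R$ as soon as $n+1>s$. By (B2), $\alpha\to\alpha(0,v^*)$ and $t\,\partial_v\alpha\to0$. Hence (4) gives $w_n(s,v_n)\to e^{-s\,m(0,v^*)}$.

The function $e^{-s\,m(0,v_n)}$ has the same limit and also obeys the bound (5). By dominated convergence,
$$\int_0^\infty\big|w_n(s,v_n)-e^{-s\,m(0,v_n)}\big|\,ds\to0. \tag{6}$$
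The second function has integral $1/m(0,v_n)\ge1$, so (6) remains true when both functions are normalised to densities. The total variation distance between the conditional distribution of $S$ and $\mathrm{Exp}(m(0,v_n))$ therefore tends to zero.

Multiplication by $v_n(1-v_n)$ preserves this distance, and turns the two distributions into $K_n(v_n)$ and $\mathrm{Exp}(\lambda(v_n))$. □

**Remark 2** The theorem also holds if the bound by $\omega$ in (B2) is replaced by (P1) with an unbounded, integrable $A_0$. Run the proof with $1$ in place of the Jacobian factor in (4). Restoring that factor changes (6) by at most
$$\int_0^{1/\kappa} tA_0(t)\,e^{-cs/2}\,ds=\int_0^1A_0(t)\,\frac t\kappa\,e^{-ct/(2\kappa)}\,dt,$$
which tends to zero with $\kappa$ by dominated convergence.

## B Proof of Corollary 2

On a small closed interval $J$ around $\rho$, the quantile function $Q=F_X^{-1}$ has a positive derivative $q=1/f_X(Q)$, and $q'$ is continuous and nonzero. Extend $\log q$ from $J$ to $[0,1]$ by its tangent lines, and extend $Q$ as a primitive of $q$. Then $q>0$, and $q'$ is continuous and nonzero on all of $[0,1]$.

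For $(u,t)\in T$, define $v\in(u,u+t)$ by
$$q(v)=\frac1t\int_u^{u+t}q(y)\,dy. \tag{7}$$
For fixed $t$, the map $u\mapsto v$ is continuously differentiable and increasing, with $du/dv=q'(v)/q'(\zeta)$ for some $\zeta\in(u,u+t)$. Thus $\alpha(t,v)=(v-u)/t$, completed by $\alpha(0,v)=1/2$, satisfies (B1).

By uniform continuity of $q'$, the quantity $t\,\partial_v\alpha=1-du/dv$ is bounded and tends to zero uniformly as $t\to0$. Also, uniformly in $u$,
$$0=\int_u^{u+t}[q(y)-q(v)]\,dy=q'(v)\,t^2\,(1/2-\alpha)+o(t^2),$$
so $\alpha\to1/2$ uniformly. Hence (B2) holds.

Let $V$ be the corresponding location and put $\widetilde\xi=Q(V)$. Write $\widetilde G_n$ and $G_n$ for the conditional distributions of $(n+1)\Delta$ given $\widetilde\xi$ and given $\overline\xi$, respectively. As $Q$ is one-to-one, Corollary 1(a) shows that $\widetilde G_n(\widetilde\xi)\to\mathrm{Exp}(1)$ in total variation, almost surely.

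If $U$ and $U+\Delta$ both lie in $J$, then $f_X(\overline\xi)\Delta X=\Delta$ is equation (7) for $v=F_X(\overline\xi)$, so that $\overline\xi=\widetilde\xi$. Hoeffding's [1963] inequality states that $P(|B/n-p|\ge\varepsilon)\le2e^{-2n\varepsilon^2}$ for a binomial$(n,p)$ variable $B$. Applied to the numbers of uniform observations below the end points of $J$, it shows that $p_n=P(\overline\xi\ne\widetilde\xi)$ is summable.

With $\pi$ and $\widetilde\pi$ the distributions of $\overline\xi$ and $\widetilde\xi$,
$$E\,d\big(G_n(\overline\xi),\widetilde G_n(\overline\xi)\big)=d(\pi\otimes G_n,\pi\otimes\widetilde G_n)\le d(\pi\otimes G_n,\widetilde\pi\otimes\widetilde G_n)+d(\widetilde\pi,\pi)\le2p_n.$$
By summability, it holds almost surely that $d(G_n(\overline\xi),\widetilde G_n(\overline\xi))\to0$ and that $\overline\xi=\widetilde\xi$ for all large $n$. Hence $G_n(\overline\xi)\to\mathrm{Exp}(1)$ in total variation, almost surely. □
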